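# ON THE OPTIMAL SPECTRAL RADIUS OF THE MODIFIED GAUSS-SEIDEL METHOD FOR GENERIC MATRICES AND FIVE-POINT *M*-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2013, Miao and Zheng [Commun. Korean Math. Soc. **28** (2013), 603–613] found intervals for the $n$ parameters of the preconditioner $P_{\max}(\alpha)$ on which the modified Gauss-Seidel method converges for an $H$-matrix. We ask how small the spectral radius can be made when these parameters are chosen independently. For almost every real matrix of order $n\ge3$ with unit diagonal, we prove that real parameters can assign any real characteristic polynomial that vanishes at $0$ and not at $1$. In particular, the iteration can be made to terminate. We also treat every five-point $M$-matrix on a naturally ordered $p\times q$ grid, $p\ge6$, $q\ge5$, for which $P_{\max}(\alpha)$ has the same pattern as for the Poisson matrix. For these matrices, positive parameters make the spectral radius arbitrarily small. Both results are existence theorems in exact arithmetic.

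2020 *Mathematics Subject Classification.* 65F10, 65F08, 93B55.

*Key words and phrases.* Modified Gauss-Seidel method, preconditioner, optimal parameters, $M$-matrix, pole assignment.

## 1. Introduction

Let $A=(a_{ij})$ be a real nonsingular $n\times n$ matrix with unit diagonal, and suppose that we wish to solve

$$Ax=b. \tag{1.1}$$

Given a nonsingular matrix $P$, write $PA=M-N$, where $M$ is the lower triangular part of $PA$, diagonal included. If $M$ is nonsingular, the modified Gauss-Seidel (MGS) method is the iteration

$$x^{(l+1)}=Tx^{(l)}+M^{-1}Pb,\qquad T=M^{-1}N. \tag{1.2}$$

The aim is to find a very sparse $P$ for which the spectral radius $\rho(T)$ is small.

Gunawardena, Jain and Snyder [4] chose $P$ so as to eliminate the superdiagonal of $A$. Kohno et al. [6] attached a parameter to each row, and such preconditioners were studied further in [5, 9]. Kotakemori et al. [7] eliminated the largest entry to the right of the diagonal instead, and Zheng and Miao [17] added an entry in the last row. Combining these ideas, Miao and Zheng [10] introduced

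$$P_{\max}(\alpha)=I-\sum_{i=1}^n\alpha_i\,a_{i,k_i}\,e_ie_{k_i}^T. \tag{1.3}$$

Here $e_i$ is the $i$th unit vector. For $i<n$, the index $k_i$ is the first one that maximizes $|a_{ij}|$ over $j>i$, and $k_n$ is the first one that maximizes $|a_{nj}|$ over $j<n$. We write $T_\alpha$ for the iteration matrix, and we call $\alpha\in\mathbb R^n$ *admissible* if $P_{\max}(\alpha)$ and $M$ are nonsingular.

For an $H$-matrix, it is proved in [10] that $\rho(T_\alpha)<1$ when $0\le\alpha_i<\beta_i$, with certain bounds $\beta_i>1$. This does not say how fast the method can be. The comparison theorems in this area rest on nonnegativity and mainly concern $0\le\alpha_i\le1$, whereas the best values in the tables of [10] are larger than $1$. Experiments with related preconditioners suggest that well chosen parameters may compete with SOR [6, 11]. The quantity behind these questions is

$$\rho_*(A)=\inf\{\rho(T_\alpha):\alpha\in\mathbb R^n\text{ admissible}\}.$$

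As far as we know, it has not been determined even for the two-dimensional Poisson problem. We prove that it is zero in two settings.

* For $n\ge3$ and almost every $A$, real parameters can place the $n-1$ free eigenvalues of $T_\alpha$ at any self-conjugate list of numbers different from $1$ (Theorem 3.1). In particular, $T_\alpha$ can be made nilpotent. No $H$-matrix assumption is needed, but the parameters may be negative.
* Let $A$ be any five-point $M$-matrix on a $p\times q$ grid, $p\ge6$, $q\ge5$, whose indices $k_i$ are those of the Poisson matrix. Then $\rho_*(A)=0$, and positive parameters suffice (Theorem 4.1). This covers the Poisson matrix and the convection-diffusion matrix of [10] on such grids.

By contrast, the spectral radius of optimal SOR for the Poisson matrix tends to $1$ as the grid is refined [16]. Our results concern the asymptotic rate only; see Remark 4.1.

The strategy comes from control theory. One finds parameters at which the characteristic determinant vanishes identically, and linearizes there. This device underlies Wang's theorem on real pole placement [15]; see also [8, 13], and [12] for decentralized feedback. As in that theorem, we have one more parameter than there are eigenvalues to assign, the extra one coming from the last row of (1.3). With equal numbers, complex solutions often exist, as in Friedland's multiplicative inverse eigenvalue theorem [3], but real solutions may fail to exist [2].

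The theorems on generic control systems do not apply directly, because here the system and its feedback structure are both determined by $A$. Most of our work goes into constructing a suitable degenerate point for each five-point matrix considered and proving that the linearization there has a large enough range.

Section 2 collects the preliminaries. Generic matrices are treated in Section 3 and five-point matrices in Section 4. Section 5 contains examples.

## 2. Preliminaries

The $i$th row of a matrix $B$ is denoted by $B_i$, and inequalities between matrices are entrywise. We assume that $a_{i,k_i}\ne0$ and use the parameters $t_i=-\alpha_ia_{i,k_i}$. Then

$$(PA)_i=A_i+t_iA_{k_i},\qquad M_{ii}=1+t_ia_{k_i,i}.$$

Put $\chi(z;t)=\det(M-zN)$. This polynomial has degree at most $n-1$ in $z$, because the first column of $N$ is zero. It satisfies

$$\chi(0;t)=\det M,\qquad \chi(1;t)=\det P\det A,\qquad \det(I-zT_\alpha)=\frac{\chi(z;t)}{\chi(0;t)}, \tag{2.1}$$

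the last identity holding when $M$ is nonsingular.

**Definition 2.1** ([1])**.** An *$M$-matrix* is a matrix $sI-B$ with $B\ge0$ and $s>\rho(B)$.

**Definition 2.2.** Give the node $(x,y)$ of the grid $\{1,\dots,p\}\times\{1,\dots,q\}$ the number $i=x+(y-1)p$, and write $x(i)$ and $y(i)$ for its coordinates. A *five-point $M$-matrix* is an $M$-matrix of order $n=pq$ with unit diagonal such that, for $i\ne j$, we have $a_{ij}\ne0$ exactly when $i$ and $j$ are horizontal or vertical neighbors.

**Lemma 2.1** ([1])**.** *Every principal submatrix of an $M$-matrix is an $M$-matrix and has positive determinant. An irreducible $M$-matrix has a positive inverse.*

The next lemma is the classical pole assignment theorem. Given a square matrix $F$ and a row vector $c$, an eigenvalue of $F$ is called *unobservable* if it has an eigenvector $\eta$ with $c\eta=0$.

**Lemma 2.2** ([14])**.** *Let $F$ and $c$ be real. If no eigenvalue is unobservable, then every real monic polynomial whose degree is the order of $F$ is the characteristic polynomial of $F+fc$ for some real column vector $f$. If no nonzero eigenvalue is unobservable, then $F+fc$ is nilpotent for some real $f$.*

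**Lemma 2.3.** *Let $K(z)=K_0+zK_1$ be a real $n\times(n-1)$ pencil of rank $n-1$ for every $z\in\mathbb C$. Then the real span of its maximal minors contains the constant $1$. If also $\operatorname{rank}K_1=n-1$, these $n$ minors form a basis of the polynomials of degree at most $n-1$.*

*Proof.* The span is $\{\det[K(z),g]:g\in\mathbb R^n\}$. It is unchanged when $K$ is multiplied on the left by a constant nonsingular real matrix. We may therefore assume that $K_0=\binom I0$ and $K_1=\binom{-F}{c}$. Then

$$\det\begin{pmatrix}I-zF&f\\ zc&1\end{pmatrix}=\det\bigl(I-z(F+fc)\bigr).$$

An unobservable eigenvalue $\lambda\ne0$ gives a null vector of $K(1/\lambda)$, and an unobservable eigenvalue $0$ gives a null vector of $K_1$. Both assertions now follow from Lemma 2.2. □

## 3. Generic matrices

**Theorem 3.1.** *Let $n\ge3$. For every real $n\times n$ matrix $A$ with unit diagonal outside a proper algebraic subset, the following holds. For every real monic polynomial $\pi$ of degree $n-1$ with $\pi(1)\ne0$, there is an admissible $\alpha\in\mathbb R^n$ such that*

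$$\det(\lambda I-T_\alpha)=\lambda\,\pi(\lambda).$$

*In particular, for some admissible $\alpha$ the iteration (1.2) solves (1.1) in at most $n$ steps, for all $b$ and $x^{(0)}$.*

*Proof.* There are finitely many possible maps $i\mapsto k_i$, so it suffices to treat one fixed map. Every orbit of this map reaches $n$. Hence it has a single cycle $Z$, and $|Z|\ge2$.

Multiplying the last row of $M-zN$ by $z$ and its last column by $1/z$ shows that $\chi$ is unchanged if the unknowns are taken in the order $n,1,\dots,n-1$. If $Z=\{1,n\}$, we make this renumbering, after which $Z=\{1,2\}$. From now on we use only that the map has a single cycle $Z$, with $|Z|\ge2$ and $Z\ne\{1,n\}$.

*Step 1. Linearization.* We may assume that $A$ has no zero entry. Put $t_i^0=-a_{i1}/a_{k_i,1}$. The first column of $M-zN$ has the entries $(t_i-t_i^0)a_{k_i,1}$. Let $K(z)=K_0+zK_1$ consist of the other columns, evaluated at $t=t^0$. Then

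$$\chi(z;t^0+\varepsilon g)=\varepsilon\,\Phi(\varepsilon,g),\qquad \Phi(0,g)=\det\bigl[(g_ia_{k_i,1})_{i=1}^n,\ K(z)\bigr],$$

where $\Phi$ is a polynomial map into the polynomials in $z$ of degree at most $n-1$.

Suppose that the maximal minors of $K(z)$ are linearly independent. Then $\Phi(0,\cdot)$ is a linear bijection. By the implicit function theorem, for small real $\varepsilon\ne0$ there is a real $g$ with $\Phi(\varepsilon,g)=z^{n-1}\pi(1/z)$. By (2.1), the parameters $t^0+\varepsilon g$ are admissible and give the required characteristic polynomial.

*Step 2. Independence of the minors.* Independence is the nonvanishing of a rational function of the entries of $A$. We must show that this function is not identically zero. Scaling the rows of $A$ only scales the rows of $K$. So we may drop the normalization of the diagonal and take the first column of $A$ to be $(1,\dots,1)^T$.

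The rows of $PA$ at $t^0$ are then $A_i-A_{k_i}$. Since $Z$ is the only cycle, the columns $2,\dots,n$ of $PA$ form an arbitrary element of the linear space

$$\mathcal B=\Bigl\{B=(b_{ij})_{1\le i\le n,\ 2\le j\le n}:\ \sum_{i\in Z}B_i=0\Bigr\}.$$

It is enough to show that the rank conditions of Lemma 2.3 hold outside a proper algebraic subset of $\mathcal B$. For this purpose we work over $\mathbb C$.

No entry vanishes identically on $\mathcal B$. If all $b_{ii}$ and $b_{i,i+1}$ are nonzero, then $K_0$ and $K_1$ contain nonsingular triangular submatrices of order $n-1$.

Now let $z\ne0$ and $\eta=(\eta_2,\dots,\eta_n)^T\ne0$. The equation $K(z)\eta=0$ reads

$$B_i\eta^{(i)}=0\quad(1\le i\le n),\qquad \eta^{(i)}=(\eta_2,\dots,\eta_i,z\eta_{i+1},\dots,z\eta_n)^T\ne0. \tag{3.1}$$

A combination $\sum_i c_iB_i\eta^{(i)}$ vanishes on $\mathcal B$ exactly when $c_i=0$ for $i\notin Z$ and the vectors $c_i\eta^{(i)}$, $i\in Z$, are all equal. Thus (3.1) imposes $n$ independent conditions on $B$, unless the $\eta^{(i)}$, $i\in Z$, are proportional. In that case it imposes $n-1$.

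The exceptional pairs $(z,[\eta])$ form a proper subvariety of $(\mathbb C\setminus\{0\})\times\mathbb P^{n-2}$. Indeed, $Z$ contains indices $i<j$ with $(i,j)\ne(1,n)$, and $\eta^{(i)},\eta^{(j)}$ are not proportional when $\eta=(1,\dots,1)^T$ and $z\ne1$. Hence the triples $(z,[\eta],B)$ satisfying (3.1) form a variety of dimension at most

$$\max\{(n-1)+\dim\mathcal B-n,\ (n-2)+\dim\mathcal B-(n-1)\}=\dim\mathcal B-1.$$

Its projection lies in a proper algebraic subset of $\mathcal B$, as required. The last assertion of the theorem follows by taking $\pi(\lambda)=\lambda^{n-1}$. □

**Remark 3.1.** For admissible $\alpha$, the number $0$ is always an eigenvalue of $T_\alpha$ and $1$ never is. So Theorem 3.1 describes all characteristic polynomials that can occur for a generic matrix. It applies in particular to almost every real $H$-matrix and almost every $M$-matrix with unit diagonal. It gives no information on a fixed sparse matrix.

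## 4. Five-point *M*-matrices

Throughout this section $A=I-J$ is a five-point $M$-matrix, so that $J\ge0$. We assume that $p\ge6$, $q\ge5$ and

$$k_i=i+1\ \text{ if }x(i)<p,\qquad k_i=i+p\ \text{ if }x(i)=p,\ i<n,\qquad k_n=n-p. \tag{4.1}$$

Condition (4.1) holds exactly when $|a_{n,n-p}|\ge|a_{n,n-1}|$ and $|a_{i,i+1}|\ge|a_{i,i+p}|$ at each node having both a right and an upper neighbor.

We first construct positive parameters at which $\chi$ vanishes identically. We then show that the rank can be kept equal to $n-1$ for every $z$, and finally we perturb the parameters.

Put $d(i)=(p-x(i))+(q-y(i))$, and call the node $i$ *odd* or *even* according to the parity of $d(i)$. Let $R(z)$ be the pencil obtained from $PA$ by multiplying the entry $(i,j)$ by $z$ in the following cases:

* $i$ is odd and $j$ is even;
* $i=(p,y)$ and $j=(p-1,y+1)$ for some $y$;
* $i=n$ and $d(j)=2$.

The following lemma uses a diagonal similarity of the kind familiar from Young's theory [16].

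**Lemma 4.1.** *The pencils $R(z)$ and $M-zN$ have the same principal minors. In particular, $\det R(z)=\chi(z;t)$.*

*Proof.* For $z\ne0$, multiply the entry $(i,j)$ of $M-zN$ by $z^{\lfloor d(j)/2\rfloor-\lfloor d(i)/2\rfloor}$. This is a diagonal similarity, and we check that it produces $R(z)$.

An entry $(i,j)$ can be nonzero only if $j$ is equal or adjacent to $i$ or $k_i$. For $i<n$, the difference $d(j)-d(i)$ is then $1$, $0$, $-1$ or $-2$. We have $j<i$ if it is $1$, and $j>i$ if it is negative. For the difference $-2$, the resulting power of $z$ is therefore $0$. For the differences $\pm1$, it is $1$ if $i$ is odd and $0$ if $i$ is even. For the difference $0$, the entry is unchanged, and $j>i$ occurs only in the second case of the list. In row $n$ the power is $\lfloor d(j)/2\rfloor$. □

### 4.1. A family of singular pencils

Let $m=\lfloor(q-1)/2\rfloor\ge2$. For $0\le h\le m$ define the nodes

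$$v_h=(p,q-2h),\qquad s_h=(p-1,q-2h),\qquad u_h=(p,q-2h-1),$$

omitting $u_m$ if $q$ is odd. Let $\Gamma$ be the set of these nodes. The node $v_h$ is even, $s_h$ and $u_h$ are odd, and $v_0=n$. The map $k$ sends $s_h$ and $u_h$ to $v_h$, sends $v_h$ to $u_{h-1}$ for $h\ge1$, and sends $v_0$ to $u_0$.

When $h$ is fixed, we write $v,s,u$ for $v_h,s_h,u_h$, and we put $u'=u_{h-1}$ and $v'=v_{h+1}$. Terms involving a nonexistent node are read as zero. Set

$$\sigma_h=J_{vs}J_{sv},\qquad \tau_h=J_{vu}J_{uv},\qquad \kappa_h=J_{vu'}J_{u'v}.$$

The principal minor of $A$ on $v$ and its neighbors is $1-\sigma_h-\tau_h-\kappa_h$, so this number is positive.

**Lemma 4.2.** *There are positive numbers $t_i$, $i\in\Gamma$, and a real vector $\xi$ supported on $\Gamma$ with the following properties.*

(i) *$R_i(z)\xi=0$ for all $i\in\Gamma$ and all $z$.*

(ii) *$\xi$ is positive at the odd nodes of $\Gamma$, with $\xi_{u_0}=1$. Moreover, $\xi_{v_1}=0$ and $\xi_{v_h}<0$ for $h\ge2$.*

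(iii) *$r=A\xi$ is positive at the odd nodes of $\Gamma$ and negative at its even nodes.*

(iv) *$t_{s_h}=J_{s_hv_h}$, $t_n=1/t_{u_0}=J_{nu_0}$, and $M_{ii}>0$ for $i\in\Gamma\setminus\{u_0\}$.*

*Proof.* Take $t_s=J_{sv}$, so that the entry $(s,v)$ of $PA$ is zero. Write $\gamma_h=J_{vu}\xi_u+J_{vu'}\xi_{u'}$. The identities $R_s(z)\xi=R_u(z)\xi=0$ are equivalent to

$$(1-\sigma_h)\xi_s=J_{sv}\gamma_h,\qquad \xi_u=t_u\gamma_h, \tag{4.2}$$

$$J_{uv'}\xi_{v'}=(t_u-J_{uv})\xi_v-t_uJ_{vs}\xi_s. \tag{4.3}$$

For $h=0$, take $\xi_u=1$, $t_u=1/J_{vu}$ and $\xi_{v_1}=0$. Then (4.2) gives $\xi_s>0$, and (4.3) gives $\xi_v=J_{vs}\xi_s/(1-\tau_0)$. Consequently

$$r_{u_0}=1-\frac{\sigma_0\tau_0}{(1-\sigma_0)(1-\tau_0)}\ \ge\ 1-\frac{\tau_0}{1-\sigma_0}>0. \tag{4.4}$$

For $h\ge1$ and any $t_u\in[0,J_{uv}]$, the equations (4.2) determine $\xi_s$ and $\xi_u$ from $\xi_{u'}>0$, with

$$\gamma_h=\frac{J_{vu'}\xi_{u'}}{1-t_uJ_{vu}}>0.$$

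For $1\le h<m$, take $t_u=J_{uv}$. Then (4.3) defines $\xi_{v_{h+1}}<0$. If $h=m$ and $q$ is odd, only the first equation of (4.2) is present. If $h=m$ and $q$ is even, the right side of (4.3) must vanish. It is positive at $t_u=0$, since $\xi_{v_m}<0$, and negative at $t_u=J_{uv}$. We choose a zero $t_u\in(0,J_{uv})$. This gives (ii).

For $h\ge1$ we have $r_v=\xi_v-\gamma_h/(1-\sigma_h)<0$. Setting $z=1$ in rows $s$ and $u$ gives $r_s=-t_sr_v$ and $r_u=-t_ur_v$ for every $h$. Together with (4.4), this proves (iii).

Define $t_v=-r_v/r_{k_v}>0$. In particular, $t_n=1/t_{u_0}$. The entries of row $v$ that carry a factor $z$ multiply zero components of $\xi$, so (i) holds.

It remains to check the diagonal of $M$. We have $M_{ss}=1-\sigma_h$ and $M_{nn}=1-\tau_0$. For $h\ge1$ we have $M_{uu}\ge1-\tau_h$ and

$$r_{u'}M_{vv}=r_{u'}+J_{u'v}r_v\ \ge\ \xi_{u'}-J_{u'v_{h-1}}\xi_{v_{h-1}}-\frac{\kappa_h\xi_{u'}}{1-\sigma_h-\tau_h}.$$

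For $h\ge2$ the right side is positive, since $\xi_{v_{h-1}}\le0$. For $h=1$, by (4.4), it is at least

$$1-\frac{\tau_0}{1-\sigma_0}-\frac{\kappa_1}{1-\sigma_1-\tau_1}.$$

This is the Schur complement at $u_0$ in the principal submatrix of $A$ on $\{s_0,v_0,u_0,v_1,s_1,u_1\}$. It is positive by Lemma 2.1. □

We fix these data. Let $\Sigma$ be the set of odd nodes outside $\Gamma$, that is, of odd nodes with $x(i)\le p-2$. No node of $\Sigma$ is adjacent to $\Gamma$. Extend $\xi$ by setting $\xi_i=\theta_i$ for $i\in\Sigma$, where the $\theta_i$ are variables, and keep $\xi_i=0$ at the even nodes outside $\Gamma$.

The components of $r=A\xi$ are now affine functions of $\theta$. They are unchanged on $\Gamma$, and $r_i=\theta_i$ on $\Sigma$. If $\theta>0$, then $r$ is positive at all odd nodes and negative at all even nodes, so that

$$t_i=-r_i/r_{k_i}>0\qquad(1\le i\le n). \tag{4.5}$$

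On $\Gamma$ these are the numbers of Lemma 4.2. In the rows outside $\Gamma$, the entries carrying a factor $z$ again multiply zero components of $\xi$. Hence, with the parameters (4.5),

$$R(z)\xi=0\quad\text{for all }z.$$

### 4.2. The rank of the pencils

Define row vectors $\ell_1$ and $\ell_2$ by

$$\ell_1\eta=(t_{u_0}-J_{u_0n})\eta_n-t_{u_0}J_{ns_0}\eta_{s_0},\qquad \ell_2\eta=-J_{u_0,u_0-1}\eta_{u_0-1}-J_{u_0v_1}\eta_{v_1}.$$

By Lemma 4.2,

$$R_{u_0}(z)=z(\ell_1+\ell_2),\qquad R_n(z)=t_n(\ell_1+z\ell_2),\qquad \ell_1\xi=\ell_2\xi=0. \tag{4.6}$$

Let $Q(z,\theta)$ be obtained from $R(z)$ by replacing row $n$ with $\ell_1$, replacing row $u_0$ with $\ell_2$, and multiplying each row $i\notin\Gamma$ by $r_{k_i}$. The entries of such a row are $r_{k_i}a_{ij}-r_ia_{k_i,j}$, multiplied by $1$ or $z$. Thus $Q$ is polynomial in $(z,\theta)$ and is defined for all complex $\theta$. For $\Omega\supseteq\Gamma$, let $Q_\Omega$ be its submatrix with rows in $\Omega$ and columns in $\Omega\setminus\{u_0\}$.

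We shall use two observations.

**(A)** At $z=1$, the equations $Q_i\eta=0$, $i\in\Omega$, are equivalent to
$$r_{k_i}(A\eta)_i=r_i(A\eta)_{k_i}\quad(i\in\Omega),\qquad \ell_2\eta=0.$$

**(B)** Let $j$ be even, with $2\le x(j)\le p-1$. Suppose that $r_j=0$, $r_{j-1}r_{j+1}\ne0$ and $z\ne1$. Then $Q_{j-1}\eta=Q_j\eta=0$ implies $\eta_j=0$ and $A_j\eta=0$.

The first follows from (4.6). For the second, note that the two rows are $-r_{j-1}(A_j+(z-1)e_j^T)$ and $r_{j+1}A_j$.

List the pairs $\{j-1,j\}$, with $j$ even and $2\le x(j)\le p-1$, in an order in which $x(j)$ is nonincreasing. A *stage* is the union of $\Gamma$ with an initial segment of this list. A stage $\Omega$ is connected, is mapped into itself by $k$, and contains every neighbor of each of its even nodes. It follows that the rows of $Q$ indexed by $\Omega$ involve only the variables $\theta_i$ with $i\in\Omega$. They also vanish in every column indexed by an odd node outside $\Omega$.

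Let $\mathbb F$ be the countable field generated by the entries of $A$ and the data of Lemma 4.2. We call a family of numbers *generic* if they are positive and algebraically independent over $\mathbb F$.

**Lemma 4.3.** *Let $\Omega$ be a stage, and let the $\theta_i$, $i\in\Omega\cap\Sigma$, be generic. Then $Q_\Omega$ has full column rank for every $z\ne1$.*

*Proof.* We begin with $\Omega=\Gamma$. At $z=0$, deleting row $u_0$ leaves the determinant $t_n^{-1}\prod_{i\in\Gamma\setminus\{u_0\}}M_{ii}\ne0$, by Lemma 4.1.

Let $z\ne0$, and let $\eta$ be a null vector of $Q_\Gamma$, extended by zero. The rows $\ell_2$, $s_0$ and $\ell_1$ give in turn $\eta_{v_1}=0$, $\eta_{s_0}=0$ and $\eta_{v_0}=0$. Suppose that $h\ge1$ and that $\eta$ vanishes at $v_h$ and at all nodes of $\Gamma$ with subscript less than $h$. Rows $v$ and $s$ give

$$J_{vs}\eta_s+J_{vu}\eta_u=0,\qquad (1-\sigma_h)\eta_s=J_{sv}J_{vu}\eta_u.$$

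Hence $\eta_s=\eta_u=0$, and row $u$ gives $\eta_{v_{h+1}}=0$ if $h<m$. By induction on $h$, we obtain $\eta=0$.

Now assume the assertion for $\Omega$, and let $\Omega'=\Omega\cup\{j-1,j\}$ be the next stage. Let $\varphi(z)$ be the minor of $Q$ with rows in $\Omega$ and columns in $(\Omega\setminus\{u_0\})\cup\{j\}$. We claim that $\varphi(1)\ne0$.

Let $\eta$ be a null vector of this square matrix at $z=1$, extended by zero. By (A), $A\eta=cr$ on $\Omega$ for some scalar $c$. Let $\xi^\Omega$ agree with $\xi$ on $\Omega$ and vanish elsewhere. Then $A\xi^\Omega=r$ on $\Omega$. Therefore $\eta-c\xi^\Omega=\eta_j\psi$, where $\psi$ is the vector supported on $\Omega\cup\{j\}$ with $\psi_j=1$ and $A\psi=0$ on $\Omega$. Since $\Omega$ is connected and $j$ is adjacent to it, Lemma 2.1 gives $\psi>0$ on $\Omega$. Thus $\ell_2\psi<0$, whereas $\ell_2\eta=\ell_2\xi^\Omega=0$. It follows that $\eta_j=0$, and $\eta_{u_0}=0$ then gives $c=0$. This proves the claim.

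Suppose that $Q_{\Omega'}$ has a nonzero null vector at some $z\ne1$. If $\varphi(z)\ne0$, the rows in $\Omega$ force this vector to be a multiple of $e_{j-1}$. That is impossible, because $Q_{j,j-1}=r_{j+1}a_{j,j-1}\ne0$. So $z$ is a zero of the nonzero polynomial $\varphi$, whose coefficients do not involve $\theta_{j-1}$.

Hence $\theta_{j-1}$ is transcendental over the field generated by $\mathbb F$, $z$ and the $\theta_i$ with $i\in\Omega$. With these other quantities fixed, the maximal minors of $Q_{\Omega'}$ must therefore vanish for every value of $\theta_{j-1}$.

Choose the value for which $r_j=0$. It is nonzero, since $\xi$ is positive at the other neighbors of $j$. By (B), any null vector satisfies $\eta_j=0$ and $A_j\eta=0$. The induction hypothesis gives $\eta=0$ on $\Omega$, and then $A_j\eta=0$ gives $\eta_{j-1}=0$. This contradicts the vanishing of the minors. □

The even nodes with $x(i)=1$ belong to no stage, and no variables are left for them. We include them by a divisibility argument.

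**Lemma 4.4.** *For all $\theta>0$ outside a proper algebraic subset, the pencil $R(z)$ with parameters (4.5) has rank $n-1$ for every $z\in\mathbb C$.*

*Proof.* Let $K(z,\theta)$ be $Q$ with column $u_0$ deleted. Let $G\in\mathbb C[z,\theta]$ be a greatest common divisor of its maximal minors. We show that $G$ is a nonzero constant.

*Step 1. $G(1,\theta)$ is a nonzero constant.* It suffices to show that $K(1,\theta)$ has full column rank outside an algebraic set of codimension at least two.

The affine functions $r_j$, $j\notin\Gamma$, are nonconstant and pairwise nonproportional. Indeed, an odd node gives $\theta_j$. An even node with $x(j)=p-1$ gives a function of $\theta_{j-1}$ with nonzero constant term. The remaining even nodes involve pairwise different sets of at least two variables. We may therefore assume that at most one $r_j$ vanishes.

Let $Q(1,\theta)\eta=0$ with $\eta_{u_0}=0$. If no $r_j$ vanishes, or if $r_j=0$ with $x(j)=1$, then (A) gives $A\eta=cr$. Thus $\eta=c\xi$, and so $\eta=0$.

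Otherwise $r_j=0$ for some $j$ with $2\le x(j)\le p-1$. Then (A) gives $A\eta=cr+c'r'$, where $r'$ agrees with $r$ at the nodes to the left of $j$ in its grid line and is zero elsewhere. Hence

$$0=\ell_2\eta=c'\,\ell_2A^{-1}r'.$$

All entries of $\ell_2A^{-1}$ are negative. If $x(j)=2$, the affine function $\ell_2A^{-1}r'$ is a nonzero multiple of $r_{j-1}$. If $x(j)\ge3$, take the even node among the first two nodes of the line, and a vertical neighbor $i$ of it. Then $\theta_i$ occurs in exactly one component of $r'$ and does not occur in $r_j$. In both cases $\ell_2A^{-1}r'$ does not vanish identically on the hyperplane $r_j=0$. Outside a set of codimension at least two we thus have $c'=0$, and again $\eta=0$.

We normalize $G$ so that $G(1,\theta)=1$.

*Step 2. Restriction to a subspace.* Let $\Lambda$ be the subspace defined by $r_j=0$ for all even $j$ with $x(j)\in\{2,3\}$. Since $p\ge6$, each of these equations can be solved for $\theta_{j-1}$ or for $\theta_{j+1}$. For each $a\in\{1,2,3\}$, the variables $\theta_i$ with $x(i)\in\{a,a+1\}$ or $x(i)\ge5$ therefore form a coordinate system on $\Lambda$. In particular, no $\theta_i$ is constant on $\Lambda$.

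For $i\notin\Gamma$ put

$$\mu_i=Q_{ii}=r_{k_i}-a_{k_i,i}r_i.$$

None of these affine functions is identically zero. For odd $i$ it is negative when $\theta>0$, and for even $i$ it depends on each variable attached to a neighbor of $i$.

Let $\Omega$ be the stage consisting of all nodes with $x(i)\ge4$ and the odd nodes with $x(i)=3$. For $i\in\Omega\setminus\Gamma$, the function $\mu_i$ involves only variables of the coordinate system with $a=3$. The other $\mu_i$ restrict to $\Lambda$ as follows.

* If $i$ is odd and $x(i)\le2$, then $\mu_i=J_{i+1,i}\theta_i$.
* If $i$ is even and $x(i)\in\{2,3\}$, then $\mu_i=\theta_{i+1}$.
* If $i$ is even and $x(i)=1$, then $\mu_i$ is a nonzero linear form in the coordinates with $a=1$.

Thus every nonconstant $\mu_i$ remains nonconstant on $\Lambda$.

Take a point of $\Lambda$ whose coordinates in the system with $a=3$ are generic. At this point all $\theta_i$ and $\mu_i$ are nonzero. Let $z\ne1$ and $Q\eta=0$, with $\eta_{u_0}=0$. By (B), we have $\eta_j=0$ and $A_j\eta=0$ for all even $j$ with $x(j)\in\{2,3\}$. The rows in $\Omega$ involve no other node outside $\Omega$, so Lemma 4.3 gives $\eta=0$ on $\Omega$.

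The equations $A_j\eta=0$ now give $\eta_i=0$ at the odd nodes with $x(i)=2$, and then at those with $x(i)=1$. For an even node with $x(i)=1$, row $i$ reduces to $\mu_i\eta_i=0$. Hence $\eta=0$.

At such a point $G(\cdot,\theta)$ has no zero, and so it equals $1$. These points are Zariski dense in $\Lambda$. Therefore

$$G(z,\theta)=1\qquad(z\in\mathbb C,\ \theta\in\Lambda). \tag{4.7}$$

*Step 3. $G$ is independent of $\theta$.* Let $\Delta(z,\theta)$ be the minor of $K$ obtained by deleting row $u_0$. By Lemmas 4.1 and 4.2,

$$\Delta(0,\theta)=C\prod_{i\notin\Gamma}\mu_i,\qquad C\ne0. \tag{4.8}$$

Hence $G(0,\theta)$ is a constant times a product of nonconstant functions $\mu_i$. By Step 2 and (4.7), this product is empty.

Fix $j\in\Sigma$, and let $E$ be the set of $i$ with $a_{ij}\ne0$ or $a_{k_i,j}\ne0$. This set contains $j$ and is disjoint from $\Gamma$. Since $\partial r_i/\partial\theta_j=a_{ij}$, only the rows in $E$ depend on $\theta_j$, and they are affine in it. Column $j$ is supported on $E$. It does not depend on $\theta_j$, because

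$$\frac{\partial}{\partial\theta_j}\bigl(r_{k_i}a_{ij}-r_ia_{k_i,j}\bigr)=0.$$

Expansion along this column gives $\deg_{\theta_j}\Delta\le|E|-1$.

On the other hand, for $i\in E\setminus\{j\}$,

$$\frac{\partial\mu_i}{\partial\theta_j}=a_{k_i,j}-a_{k_i,i}a_{ij}\ne0.$$

If $k_i=j$, this is a principal minor of $A$. Otherwise exactly one of its two terms is nonzero, since the grid is bipartite. By (4.8), $\Delta(0,\theta)$ has degree $|E|-1$ in $\theta_j$.

So setting $z=0$ does not lower the degree of $\Delta$ in $\theta_j$, and the same must hold for its factor $G$. As $G(0,\theta)$ is constant, $G$ does not depend on $\theta_j$. This holds for every $j\in\Sigma$, and (4.7) gives $G=1$.

*Step 4. Conclusion.* By Gauss's lemma, the maximal minors of $K$ are coprime in $\mathbb C(\theta)[z]$. Some combination of them with polynomial coefficients is therefore a nonzero polynomial in $\theta$ alone. Take any $\theta>0$ at which neither this polynomial nor (4.8) vanishes.

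Then $K(z,\theta)$ has full column rank for every $z$. For $z\ne0,1$, the matrices $Q$ and $R$ have the same kernel, by (4.6). For $z=0$, the rank of $R$ is at least $n-1$, by (4.8). For $z=1$, the kernel of $R=PA$ is spanned by $\xi$, by (4.5). Since $R(z)\xi=0$, the rank is $n-1$ in all cases. □

### 4.3. The optimal spectral radius

**Theorem 4.1.** *Let $A$ be a five-point $M$-matrix on a $p\times q$ grid, with $p\ge6$ and $q\ge5$, whose indices $k_i$ satisfy (4.1). For every $\delta>0$ there is an admissible $\alpha$, with all $\alpha_i>0$, such that $\rho(T_\alpha)<\delta$.*

*Proof.* Choose $\theta$ as in Lemma 4.4, and let $t$ be given by (4.5). Let $w_i(z)$ be the cofactor of the entry $(i,u_0)$ of $R(z)$. The kernel of $R(z)$ is spanned by $\xi$, and $\xi_{u_0}=1$. Hence

$$\operatorname{adj}R=\xi w^T,\qquad w^TR=0,\qquad \frac{\partial\chi}{\partial t_i}=w^T\frac{\partial R}{\partial t_i}\,\xi.$$

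Moreover, Lemma 2.3 applies to $R(z)$ with column $u_0$ deleted. So the constant $1$ is a real linear combination of the $w_i$.

Let $V$ be the real span of the polynomials $\partial\chi/\partial t_i$, and write $\equiv$ for congruence modulo $V$. We show that $w_i\equiv0$ for every $i$.

If $i$ is not one of the $s_h$ or $u_h$, then $\partial\chi/\partial t_i=r_{k_i}w_i$, so $w_i\equiv0$. Differentiation with respect to $t_u$ gives

$$\gamma_hw_u\equiv(\xi_v-J_{vs}\xi_s)\,zw_u. \tag{4.9}$$

Columns $s$ and $v$ of the identity $w^TR=0$ give

$$(1-\sigma_h)w_s\equiv t_uJ_{vs}\,zw_u, \tag{4.10}$$

$$(t_u-J_{uv})\,zw_u\equiv J_{u'v}\,zw_{u'}\qquad(h\ne1). \tag{4.11}$$

Here we used that the entry $(s,v)$ is zero. All omitted terms are constant multiples of polynomials $w_i$ already known to lie in $V$. The value $h=1$ is excluded in (4.11) because the entry $(n,v_1)$ carries a factor $z$.

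Suppose that $q$ is even and $h=m$. Column $u$ gives

$$(1-t_uJ_{vu})w_u\equiv J_{sv}J_{vu}w_s.$$

With (4.10), this makes $w_u$ congruent to a positive multiple of $zw_u$. By (4.9), it is also congruent to a negative multiple of $zw_u$. Hence $zw_{u_m}\equiv0$.

For either parity of $q$, we now apply (4.11) with $h=m,m-1,\dots,2$. This gives $zw_{u_h}\equiv0$ for $1\le h<m$. For $h=0$, (4.11) gives $zw_{u_0}\equiv0$, since $t_{u_0}>J_{u_0v_0}$. As $\gamma_h>0$ and $\sigma_h<1$, the relations (4.9) and (4.10) show that all $w_{u_h}$ and $w_{s_h}$ lie in $V$.

Consequently $1\in V$. There is thus a vector $g\in\mathbb R^n$ such that, coefficientwise in $z$,

$$\chi(z;t+\varepsilon g)=\varepsilon+O(\varepsilon^2).$$

For small $\varepsilon\ne0$, the parameters $\alpha_i=(t_i+\varepsilon g_i)/J_{i,k_i}$ are positive, and they are admissible by (2.1). Also by (2.1), $\det(I-zT_\alpha)\to1$ coefficientwise as $\varepsilon\to0$. The characteristic polynomial of $T_\alpha$ therefore tends to $\lambda^n$, and $\rho(T_\alpha)\to0$. □

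**Remark 4.1.** Theorems 3.1 and 4.1 determine the optimum of the spectral radius, but they do not provide a practical rule for choosing $\alpha$. The parameters depend on the whole matrix. In both constructions a diagonal entry of $M$ is of order $\varepsilon$, and we claim no bound on transient growth or rounding errors.

There is also a delay that no parameters can remove in the setting of Theorem 4.1. Take $b=e_n$ and $x^{(0)}=0$. The description of the rows in the proof of Lemma 4.1 shows that $x^{(l)}$ is supported on the nodes with $d(i)\le2l-1$. Its first component is therefore zero for $l<(p+q-1)/2$, although $A^{-1}e_n>0$. Thus, once all $n$ parameters are free, the spectral radius alone is not an adequate measure of such a preconditioner.

**Remark 4.2.** We do not know whether the infimum in Theorem 4.1 is always attained, or whether the theorem holds for five-point matrices that violate (4.1).

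## 5. Examples

**Example 5.1.** Let $A$ be the Poisson matrix on a $p\times p$ grid, $p\ge6$, so that $J_{ij}=1/4$ for neighboring nodes. Ties in the definition of $k_i$ go to the smaller index, so (4.1) holds. Theorem 4.1 gives $\rho_*(A)=0$, whereas the optimal SOR method has spectral radius [16]

$$\frac{1-\sin(\pi/(p+1))}{1+\sin(\pi/(p+1))}.$$

The parameters need not grow with $p$. For $1\le h<m$, the construction of Lemma 4.2 gives

$$\xi_{u_h}=15^{-h},\qquad \xi_{s_h}=\tfrac{16}{15}\,15^{-h},\qquad \xi_{v_{h+1}}=-\tfrac4{15}\,15^{-h}.$$

When $p$ is even, the equation for $t_{u_m}$ is independent of $p$. By Lemma 4.4, we may take each $\theta_i$ between $15^{-d(i)/2}$ and twice that number. Then $|r_i|\,15^{d(i)/2}$ lies between two positive absolute constants. By (4.5), all $\alpha_i$ can be chosen in one compact subinterval of $(0,\infty)$, independent of $p$ and $\delta$.

**Example 5.2.** The convection-diffusion matrix of [10, Example 4.2] is $A=I\otimes C+D\otimes I$. Its factors have order $p$ and are given, with mesh size $h=1/p$, by

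$$C=\operatorname{tridiag}\Bigl(-\frac{2+h}8,\ 1,\ -\frac{2-h}8\Bigr),\qquad D=\operatorname{tridiag}\Bigl(-\frac{1+h}4,\ 0,\ -\frac{1-h}8\Bigr).$$

This is a five-point $M$-matrix. It satisfies (4.1), because $(2-h)/8>(1-h)/8$ and $(1+h)/4>(2+h)/8$. For $n=256$, the smallest spectral radius reported in [10], where all $\alpha_i$ are equal, is $0.8928$. By Theorem 4.1, the infimum over positive admissible $\alpha$ is $0$ for every $p\ge6$.

**Example 5.3.** The parameter in the last row can be decisive. For $0<a<1$, consider the $M$-matrix

$$A=\begin{bmatrix}1&-a&0\\0&1&-a\\-a&0&1\end{bmatrix}.$$

If $\alpha_3=0$, then $\det P=\det M=1$, and (2.1) gives $\det(I-T_\alpha)=1-a^3$. One eigenvalue of $T_\alpha$ is zero. Hence, for all $\alpha_1$ and $\alpha_2$,

$$\rho(T_\alpha)\ge1-\sqrt{1-a^3},$$

and this bound tends to $1$ as $a\to1$.

Now take $\alpha=(1,\,1,\,1/(1-a^3))$. One sweep maps the error $(\eta_1,\eta_2,\eta_3)$ to $(a^2\eta_3,\,a^4\eta_3,\,0)$, so $T_\alpha^2=0$.
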